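# An Elementary Proof of Norman's Convergence Theorems for Learning Models with Distance Diminishing Operators

Claude

*Autonomous unpublished manuscript*

Norman (1968) derived his convergence theorems for distance diminishing models from the spectral theorem of Ionescu Tulcea and Marinescu. They are proved here directly, with the same hypotheses, norms, and rates. One short lemma shows that the powers of the transition operator converge geometrically as soon as their successive differences tend to zero pointwise. For ergodic and absorbing models this condition follows from a maximum principle. For an arbitrary model it holds once each trial is made ineffective with probability 1/2, and this gives the rate $1/n$ for Cesàro averages. No spectral theory, coupling construction, or martingale is needed.

## 1. INTRODUCTION

Consider a learner whose state on trial $n$ is a point $S_n$ of a compact metric space $(S,d)$. Each trial produces an event $E_n$ from a finite set $E$. If the current state is $s$, then, whatever the past, the event $e$ has probability $\varphi_e(s)$ and leads to the state $f_e(s)$. These are hypotheses H1–H5 of Norman (1968), whose labels are kept. Probability and expectation given $S_1=s$ are written $\mathbf P_s$ and $\mathbf E_s$.

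For a word $w=e_1\cdots e_n\in E^n$, let $f_w=f_{e_n}\circ\cdots\circ f_{e_1}$, and let $\varphi_w(s)$ be the $\mathbf P_s$ probability that the first $n$ events spell $w$. The empty word has the identity map and probability 1. Thus

$$f_{vw}=f_w\circ f_v,\qquad \varphi_{vw}(s)=\varphi_v(s)\,\varphi_w(f_vs).\tag{1.1}$$

Write $m(\psi)$ for the least Lipschitz constant of a real function $\psi$ on $S$, and $\mu(g)$ for that of a map $g:S\to S$.

DEFINITION 1.1. *The system is a* distance diminishing model, *or briefly a* model, *if the following hold.*

H6. *Every $m(\varphi_e)$ is finite.*

H7. *Every $\mu(f_e)$ is at most 1.*

H8. *Each state $s$ admits a nonempty word $w$ with $\varphi_w(s)>0$ and $\mu(f_w)<1$.*

Put $|\psi|=\sup_s|\psi(s)|$ and $\|\psi\|=|\psi|+m(\psi)$. The real functions with $\|\psi\|<\infty$ form a Banach space $CL$. The operator norm on $CL$ is also written $\|\cdot\|$.

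## 2. SURVEY OF RESULTS

The results in this section are Norman's and carry his numbers. Theorems 2.1–2.3 together make up his main result.

### A. Theorems Concerning States

Let $K^{(n)}(s,A)=\mathbf P_s(S_{n+1}\in A)$. Stochastic kernels $K_n$ are said to *converge uniformly* to $K^\infty$ if, given a Borel set $A$ and $\epsilon>0$, all large $n$ satisfy

$$K^\infty(s,\mathring A)-\epsilon\le K_n(s,A)\le K^\infty(s,\bar A)+\epsilon\qquad\text{for every } s.$$

Here $\mathring A$ and $\bar A$ denote interior and closure. When $K^\infty$ is given, $U^\infty\psi(s)$ stands for $\int\psi(t)\,K^\infty(s,dt)$.

THEOREM 2.1. *Every model has a stochastic kernel $K^\infty$ to which $n^{-1}\sum_{j=0}^{n-1}K^{(j)}$ converges uniformly. The function $K^\infty(\cdot,A)$ lies in $CL$ for each Borel set $A$, and, for some $C<\infty$,*

$$\Big\|\frac1n\sum_{j=1}^n\mathbf E_\cdot[\psi(S_j)]-U^\infty\psi\Big\|\le \frac Cn\,\|\psi\|\qquad(n\ge1,\ \psi\in CL).\tag{2.1}$$

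Let $T_n(s)=\{f_ws: w\in E^n,\ \varphi_w(s)>0\}$, the finite set of states reachable from $s$ in exactly $n$ trials. A state $a$ is *absorbing* if $T_1(a)=\{a\}$. The distance between two sets is the infimum of the distances between their points. A model is called *ergodic* under the first of the following hypotheses and *absorbing* under the second.

H9. *$d(T_n(s),T_n(t))\to0$ for each pair of states $s,t$.*

H10. *There are distinct absorbing states $a_1,\dots,a_N$ such that each state $s$ satisfies $d(T_n(s),a_i)\to0$ for some $i$.*

THEOREM 2.2. *In an ergodic model, $K^\infty(s,\cdot)$ is the same for all $s$, the kernels $K^{(n)}$ converge uniformly to $K^\infty$, and, for some $C<\infty$ and $\alpha<1$,*

$$\|\mathbf E_\cdot[\psi(S_n)]-U^\infty\psi\|\le C\alpha^n\|\psi\|\qquad(n\ge1,\ \psi\in CL).\tag{2.2}$$

THEOREM 2.3. *In an absorbing model, $K^{(n)}$ converges uniformly to $K^\infty$ and an estimate (2.2) holds. Almost surely $S_n$ has a limit $S_\infty\in\{a_1,\dots,a_N\}$, whose law under $\mathbf P_s$ is $K^\infty(s,\cdot)$. The functions $\gamma_i(s)=\mathbf P_s(S_\infty=a_i)$ lie in $CL$. Given reals $b_1,\dots,b_N$, exactly one continuous $\gamma$ satisfies $\mathbf E_s[\gamma(S_2)]=\gamma(s)$ for all $s$ and $\gamma(a_i)=b_i$ for all $i$, namely $\sum_i b_i\gamma_i$.*

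### B. Theorems Concerning Events

For $B\subset E^\ell$, put

$$P^{(n)}_s(B)=\mathbf P_s\big((E_n,\dots,E_{n+\ell-1})\in B\big),\qquad P^\infty_s(B)=\int P^{(1)}_t(B)\,K^\infty(s,dt).$$

THEOREM 2.4. *An ergodic or absorbing model has a constant $C'$ such that, with $\alpha$ as in (2.2),*

$$\|P^{(n)}_\cdot(B)-P^\infty_\cdot(B)\|\le C'\alpha^n\qquad(n,\ell\ge1,\ B\subset E^\ell).$$

COROLLARY 2.5. *In an absorbing model, suppose that $P^{(1)}_{a_i}(B)=0$ for all $i$, and let $X$ count the $n$ with $(E_n,\dots,E_{n+\ell-1})\in B$. Then $X$ is almost surely finite, and $\chi(s)=\mathbf E_s[X]$ has $\|\chi\|\le C'\alpha/(1-\alpha)$. Moreover, $\chi$ is the only continuous function that vanishes at every $a_i$ and satisfies $\chi(s)=P^{(1)}_s(B)+\mathbf E_s[\chi(S_2)]$.*

Norman also obtains a central limit theorem by inserting Theorem 2.4 into a result of Iosifescu. That deduction is unchanged and is not repeated here.

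## 3. EXAMPLES

Three of Norman's linear models show what a proof has to cover. Take $S=[0,1]$, $0<\theta\le1$, and

$$f_1(s)=(1-\theta)s+\theta,\qquad f_2(s)=(1-\theta)s.$$

(a) If $\varphi_1(s)=s$, the model is absorbing, with absorbing states 0 and 1. Starting from $s$, it converges to 1 with probability $s$, so the limit law depends on the initial state.

(b) If $\varphi_1(s)=1-s$ and $\theta<1$, the model is ergodic. Yet no event is possible both at 0 and at 1, so the event probabilities have no common lower bound.

(c) If $\varphi_1(s)=1-s$ and $\theta=1$, the state alternates between 0 and 1 after the first trial, and only Theorem 2.1 applies. The periodicity disappears if each trial is ineffective with probability 1/2. This is the device used in Subsec. 5B.

## 4. SOME REMARKS ON PREVIOUS WORK

Norman (1968) verifies an inequality of the type introduced by Doeblin and Fortet (1937), quotes the spectral decomposition of Ionescu Tulcea and Marinescu (1950), and then analyzes the eigenvalues of modulus 1. Hennion (1993) gave a shorter route to quasi-compactness through Nussbaum's formula for the essential spectral radius. The analysis of eigenvalues is still needed afterward. Ladjimi and Peigné (2017) treat ergodic and absorbing chains in this way and, like Norman, use a martingale to prove absorption. The proofs known to me that give all of Theorems 2.1–2.3 are of this spectral kind.

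Proofs without spectral theory exist when the limit law is unique; Stenflo (2012) surveys the field. The shortest that I know is that of Hairer and Mattingly (2008, Theorem 2.5). It uses Kantorovich duality and assumes that two copies of the chain can be brought close with a probability bounded below over all starting pairs. That uniformity would first have to be deduced from H9. Their method needs no compactness and gives explicit constants, which neither Norman's proof nor the present one does. But it forces a unique stationary law, so it does not cover Theorems 2.1 and 2.3.

Several ingredients below are borrowed.

- The estimates of Lemma 5.1 correspond to Norman's inequality (5.7) and his Lemma 6.1. Here they come from a single recursion. Lemma 5.4 follows his passage from functions to kernels, without his appeal to finite dimensionality.
- Combining the Arzelà–Ascoli theorem with a Doeblin–Fortet inequality to obtain a geometric rate is familiar from proofs of Ruelle's Perron–Frobenius theorem (Parry and Pollicott, 1990, Chap. 2). This is the closest precedent for Lemma 5.2. There the weights are positive, and the argument is applied to functions of mean zero after the limit has been found.
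- Jamison (1964) and Norman apply a maximum principle to eigenfunctions.
- The binomial estimate (5.6) is standard in work on the zero-two law; compare Foguel and Weiss (1973). Cesàro averages are related to powers of an averaged operator by Gajser (2016) and by Lin, Shoikhet, and Suciu (2015). The role of the range of $I-U$ in uniform ergodic theory is classical (Lin, 1974).

The simplification comes from four steps, which I have not seen used to prove these theorems.

1. The compactness argument is applied to the differences $\psi-U\psi$. Nothing need be known in advance about the limit, so one lemma serves all three theorems.
2. The maximum principle is applied to an upper limit of the iterates. It then proves convergence directly, and eigenfunctions never appear.
3. Theorem 2.1, with its rate, is read off from geometric convergence for a slowed model.
4. Absorption follows because the path has finite expected length. Norman sums the distances to the absorbing set; adding the step lengths to his sum removes the martingale.

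The only outside results used are textbook ones: the theorems of Arzelà–Ascoli, Stone–Weierstrass, Riesz, and Dini, and basic measure theory.

## 5. PROOFS OF THEOREMS CONCERNING STATES

### A. The Basic Lemmas

Let $U\psi(s)=\sum_e\varphi_e(s)\psi(f_es)$. Then $|U\psi|\le|\psi|$, and (1.1) gives

$$U^n\psi(s)=\sum_{w\in E^n}\varphi_w(s)\,\psi(f_ws)=\mathbf E_s[\psi(S_{n+1})].\tag{5.1}$$

Put $r_n(s)=\sum_{w\in E^n}\varphi_w(s)\mu(f_w)$ and $c_n=|r_n|$. By H7, $c_n\le1$.

LEMMA 5.1. *In any model $c_n\to0$, and there is a $D\ge1$ such that, for all $n\ge0$, $s,t\in S$, and $\psi\in CL$,*

$$\sum_{w\in E^n}|\varphi_w(s)-\varphi_w(t)|\le D\,d(s,t),\tag{5.2}$$

$$m(U^n\psi)\le c_n\,m(\psi)+D|\psi|.\tag{5.3}$$

*Proof.* By (1.1), $r_{n+j}\le c_jr_n$. The open sets $\{r_n<1\}$ therefore increase with $n$, and by H8 they cover $S$. Compactness gives $c_k<1$ for some $k\ge1$. Hence $c_n\le c_k^{\lfloor n/k\rfloor}$ and $\sum c_n<\infty$.

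Call the left side of (5.2) $\Delta_n$, so that $\Delta_0=0$. Take absolute values in

$$\varphi_{we}(s)-\varphi_{we}(t)=[\varphi_w(s)-\varphi_w(t)]\,\varphi_e(f_wt)+\varphi_w(s)\,[\varphi_e(f_ws)-\varphi_e(f_wt)]$$

and sum over $w\in E^n$ and $e\in E$. The result is $\Delta_{n+1}\le\Delta_n+c_n\sum_em(\varphi_e)\,d(s,t)$. So (5.2) holds with $D=1+(\sum_nc_n)(\sum_em(\varphi_e))$. Now (5.3) follows from

$$U^n\psi(s)-U^n\psi(t)=\sum_w\varphi_w(s)[\psi(f_ws)-\psi(f_wt)]+\sum_w[\varphi_w(s)-\varphi_w(t)]\,\psi(f_wt).$$

Q.E.D.

With $L=D+1$, it follows that

$$\|U^n\psi\|\le c_n\,m(\psi)+L|\psi|\le L\|\psi\|.\tag{5.4}$$

LEMMA 5.2. *Suppose that a model has $U^{n+1}\psi(s)-U^n\psi(s)\to0$ for each $\psi\in CL$ and $s\in S$. Then there are a bounded operator $Q=UQ$ on $CL$ and constants $C<\infty$ and $0<\alpha<1$ such that $\|U^n-Q\|\le C\alpha^n$ for all $n\ge0$.*

*Proof.* The subspace $F=(I-U)CL$ is mapped into itself by $U$, and by hypothesis $U^n\chi\to0$ pointwise for each $\chi\in F$. By the Arzelà–Ascoli theorem, $F_1=\{\chi\in F:\|\chi\|\le1\}$ is totally bounded under $|\cdot|$. For $\chi,\chi'\in F_1$, (5.4) gives

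$$|U^n\chi(s)-U^n\chi'(s')|\le|\chi-\chi'|+L\,d(s,s').$$

Put $\epsilon_n=\sup_{\chi\in F_1}|U^n\chi|$. Taking $\chi'$ and $s'$ from finite $\delta$-nets of $F_1$ and $S$ shows that $\limsup\epsilon_n\le(1+L)\delta$. Hence $\epsilon_n\to0$.

Now apply (5.4) to $U^n\chi$:

$$\|U^{2n}\chi\|\le L(c_n+\epsilon_n)\qquad(\chi\in F_1).$$

So some power $U^k$, $k\ge1$, has norm at most $1/2$ on $F$. Consequently

$$\|U^n-U^{n+1}\|=\|U^n(I-U)\|\le L\,2^{-\lfloor n/k\rfloor}\,\|I-U\|.$$

Summing these bounds shows that $U^n$ converges to an operator $Q$ at the stated rate, with $\alpha=2^{-1/k}$. Passing to the limit in $UU^n=U^{n+1}$ gives $UQ=Q$. Q.E.D.

### B. Proof of Theorem 2.1

Write $\bar U_n=n^{-1}\sum_{j=0}^{n-1}U^j$.

LEMMA 5.3. *Every model has a bounded operator $U^\infty=UU^\infty$ on $CL$ and a constant $C$ such that $\|\bar U_n-U^\infty\|\le C/n$ for all $n\ge1$.*

*Proof.* Halve every $\varphi_e$, and add an event of probability $1/2$ that leaves the state unchanged. This is again a model, and its transition operator is $W=(I+U)/2$. The binomial theorem gives

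$$W^n-W^{n+1}=2^{-n-1}\sum_{j=0}^{n+1}\left[\binom nj-\binom n{j-1}\right]U^j.\tag{5.5}$$

Since the binomial coefficients first rise and then fall,

$$|W^n\psi-W^{n+1}\psi|\le\beta_n|\psi|,\qquad \beta_n=2^{-n}\binom n{\lfloor n/2\rfloor}\to0.\tag{5.6}$$

By Lemma 5.2, $W^n$ converges geometrically. Call the limit $U^\infty$. From $WU^\infty=U^\infty$ we get $UU^\infty=U^\infty$. The operator $Z=\frac12\sum_{n\ge0}(W^n-U^\infty)$ is bounded, and

$$(I-U)Z=\sum_{n\ge0}(W^n-W^{n+1})=I-U^\infty.$$

Multiplying on the left by $\bar U_n$ gives

$$\bar U_n-U^\infty=\frac1n\,(I-U^n)Z,$$

which has norm at most $(1+L)\|Z\|/n$. Q.E.D.

It remains to express this in terms of kernels.

LEMMA 5.4. *The operator $U^\infty$ is integration against a stochastic kernel $K^\infty$, and $m(K^\infty(\cdot,A))\le D$ for every Borel set $A$. If stochastic kernels $K_n$ satisfy $\int\psi(t)K_n(s,dt)\to U^\infty\psi(s)$ uniformly in $s$ for each $\psi\in CL$, then they converge uniformly to $K^\infty$.*

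*Proof.* As the limit of $\bar U_n$, the operator $U^\infty$ is positive, fixes constants, and satisfies $|U^\infty\psi|\le|\psi|$. By the Stone–Weierstrass theorem, $CL$ is uniformly dense in the continuous functions. The Riesz theorem therefore represents $\psi\mapsto U^\infty\psi(s)$ by a unique probability measure $K^\infty(s,\cdot)$. Applying (5.3) to $U^\infty\psi=U^nU^\infty\psi$ and letting $n\to\infty$ gives $m(U^\infty\psi)\le D|\psi|$.

For an open set $G$, put $\eta_j(s)=\min\{1,\,j\,d(s,S\setminus G)\}$, or $\eta_j=1$ if $G=S$. These functions increase to the indicator of $G$, so $U^\infty\eta_j\uparrow K^\infty(\cdot,G)$. Hence $m(K^\infty(\cdot,G))\le D$, and by Dini's theorem the convergence is uniform. For a Borel set $A$, outer regularity gives

$$K^\infty(\cdot,A)=\inf\{K^\infty(\cdot,G):G\supset A,\ G\text{ open}\}.$$

This infimum also has Lipschitz constant at most $D$, and in particular is measurable.

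Given an open $G$ and $\epsilon>0$, fix $j$ with $U^\infty\eta_j\ge K^\infty(\cdot,G)-\epsilon/2$. For large $n$ and all $s$,

$$K_n(s,G)\ge\int\eta_j(t)\,K_n(s,dt)\ge K^\infty(s,G)-\epsilon.$$

The choices $G=\mathring A$ and $G=S\setminus\bar A$ give the two required inequalities. Q.E.D.

In view of (5.1), Lemmas 5.3 and 5.4 prove Theorem 2.1.

Whenever Lemma 5.2 applies to $U$, its limit $Q$ must equal the Cesàro limit $U^\infty$. Then (2.2) follows from (5.1), and the uniform convergence of $K^{(n)}$ follows from Lemma 5.4. Both remaining proofs use this remark. They also use the fact that the upper limit of a bounded sequence of functions inherits any Lipschitz constant common to them.

### C. Proof of Theorem 2.2

Fix $\psi\in CL$ and put

$$h(s,t)=\limsup_{n\to\infty}|U^n\psi(s)-U^n\psi(t)|.$$

By (5.4), $h$ is continuous and $h(s,t)\le L\|\psi\|\,d(s,t)$. Writing $U^{n+j}=U^jU^n$ and using the finite sum (5.1) gives

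$$h(s,t)\le\sum_{v,w\in E^j}\varphi_v(s)\varphi_w(t)\,h(f_vs,f_wt).$$

Let $(s,t)$ maximize $h$. The right side is an average of values of $h$, so $h$ is maximal throughout $T_j(s)\times T_j(t)$. Hence

$$\max h\le L\|\psi\|\,d(T_j(s),T_j(t))\qquad\text{for every }j,$$

and H9 gives $h=0$. It follows that, for every state $s$,

$$U^{n+1}\psi(s)-U^n\psi(s)=\sum_e\varphi_e(s)\,[U^n\psi(f_es)-U^n\psi(s)]\to0.$$

So Lemma 5.2 applies. Finally, $h=0$ shows that $U^\infty\psi$ is constant for every $\psi\in CL$. Thus $K^\infty(s,\cdot)$ does not depend on $s$. Q.E.D.

### D. Proof of Theorem 2.3

Let $A=\{a_1,\dots,a_N\}$. Suppose that $\psi\in CL$ vanishes on $A$, so that every $U^n\psi$ does too, and put

$$h(s)=\limsup_{n\to\infty}|U^n\psi(s)|.$$

By (5.4), $h$ is continuous and $h(s)\le L\|\psi\|\,d(s,A)$. By (5.1), $h\le U^jh$. If $s$ maximizes $h$, then $h$ is maximal throughout $T_j(s)$, and so $\max h\le L\|\psi\|\,d(T_j(s),A)$ for every $j$. Now H10 gives $h=0$.

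For any $\psi\in CL$, the function $U\psi-\psi$ vanishes on $A$. So Lemma 5.2 applies. In addition, $U^\infty\psi=0$ whenever $\psi\in CL$ vanishes on $A$. One such function is

$$\psi(s)=d(s,A)+\sum_e\varphi_e(s)\,d(s,f_es).$$

For it, (2.2) yields

$$\mathbf E_s\Big[\sum_{n\ge1}\big(d(S_n,A)+d(S_n,S_{n+1})\big)\Big]=\sum_{n\ge1}\mathbf E_s[\psi(S_n)]<\infty.$$

Almost surely, then, $\{S_n\}$ is a Cauchy sequence whose limit $S_\infty$ lies in $A$. By bounded convergence, every continuous $g$ satisfies

$$U^ng(s)\to\mathbf E_s[g(S_\infty)]=\sum_i g(a_i)\,\gamma_i(s).\tag{5.7}$$

Therefore $K^\infty(s,\cdot)$ is the law of $S_\infty$, and $\gamma_i=K^\infty(\cdot,\{a_i\})$ lies in $CL$ by Lemma 5.4.

The function $\gamma=\sum b_i\gamma_i$ takes the value $b_i$ at $a_i$, and conditioning on the first event gives $U\gamma=\gamma$. By (5.7), any continuous $g=Ug$ with the same values on $A$ equals $\gamma$. Q.E.D.

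## 6. PROOFS OF THEOREMS CONCERNING EVENTS

### A. Proof of Theorem 2.4

Let $\psi_B=\sum_{w\in B}\varphi_w$. Then $P^{(n)}_s(B)=\mathbf E_s[\psi_B(S_n)]$ and $P^\infty_s(B)=U^\infty\psi_B(s)$. By (5.2), $\|\psi_B\|\le L$ for all $\ell$ and $B$. So (2.2) gives the result with $C'=CL$. Q.E.D.

### B. Proof of Corollary 2.5

Since $\psi_B$ vanishes at each $a_i$, we have $U^\infty\psi_B=0$. Theorem 2.4 then bounds the norm of $\chi=\sum_{n\ge0}U^n\psi_B$ by $C'\alpha/(1-\alpha)$. In particular $X$ is almost surely finite. The series shows that $\chi=\psi_B+U\chi$ and $\chi(a_i)=0$. The difference of two continuous solutions is fixed by $U$ and vanishes at each $a_i$, so it is zero by (5.7). Q.E.D.

## APPENDIX. THE SPECTRAL DECOMPOSITION

Nothing above depends on this appendix. It shows that Lemma 5.2 also yields the decomposition that Norman takes from Ionescu Tulcea and Marinescu (his Theorem 5.1). The periodicity asserted below is known from the spectral theory; see Norman (1972, Chap. 3). The argument along a maximizing sequence is modeled on that of Erdős, Feller, and Pollard (1949) for the renewal theorem.

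THEOREM A. *For every model there is a $p\ge1$ such that $U^{pn}$ converges geometrically in operator norm to a projection $Q$ of finite rank.*

*Proof.* (1) *Near returns.* Cover $S$ by $q$ sets of diameter at most $1/D$. We claim that each $s$ has a $b\in\{1,\dots,q\}$ with

$$d(T_j(s),T_{j+b}(s))\to0.\tag{A.1}$$

Pick one point from each of $T_0(s),\dots,T_q(s)$. Two of them, say $x\in T_i(s)$ and $y\in T_{i+b}(s)$, lie within distance $1/D$. By (5.2), the numbers $\min\{\varphi_w(x),\varphi_w(y)\}$, $w\in E^n$, have sum at least $1/2$. Summing $d(f_wx,f_wy)$ with these weights gives

$$\tfrac12\,d(T_{i+n}(s),T_{i+b+n}(s))\le c_n\,d(x,y),$$

which proves (A.1).

(2) *Averaging.* For $\chi\in CL$ put $M(\chi)=\max_s\limsup_nU^n\chi(s)$, and let $W_b=(I+U^b)/2$. Always $M(W_b\chi)\le M(\chi)\le|\chi|$. We claim that $M(W_b\chi)=M(\chi)$ for some $b\le q$.

Choose $s$ and $n_i\to\infty$ with $U^{n_i}\chi(s)\to M(\chi)$, and take $b$ from (A.1). Fix $j$. The number $U^{n_i}\chi(s)$ is an average, with fixed positive weights, of the numbers $U^{n_i-j}\chi(x)$, $x\in T_j(s)$. Each of these has upper limit at most $M(\chi)$, so each tends to $M(\chi)$. For $x\in T_j(s)$ and $y\in T_{j+b}(s)$, (5.4) gives

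$$2\,U^{n_i-j-b}W_b\chi(x)\ge U^{n_i-j}\chi(x)+U^{n_i-j-b}\chi(y)-L\|\chi\|\,d(x,y).$$

Thus $2M(W_b\chi)\ge2M(\chi)-L\|\chi\|\,d(x,y)$, and (A.1) proves the claim.

(3) *Convergence.* Let $p=q!$ and $\chi=(I-U^p)\psi$, where $\psi\in CL$. Apply step (2) $qk$ times in succession. Some $b$ is used at least $k$ times, and the operators commute, so $M(\chi)\le M(W_b^k\chi)$. Since $b$ divides $p$, we can write $\chi=2(I-W_b)\psi'$ with $|\psi'|\le p|\psi|$. Estimate (5.6), with $U^b$ in place of $U$, gives $M(\chi)\le2p\beta_k|\psi|$ for every $k$.

Hence $M(\chi)\le0$, and likewise $M(-\chi)\le0$. So $U^n\chi\to0$ pointwise. Lemma 5.2 now applies to $U^p$, which is the operator of the model whose events are the words of length $p$. The limit $Q$ is a projection that commutes with $U$ and satisfies $U^pQ=Q$.

(4) *Finite rank.* By (5.3), any $\psi=Q\psi$ has $m(\psi)\le D|\psi|$. If such a $\psi$ vanishes on a fixed finite $1/(2D)$-net of $S$, then $|\psi|\le|\psi|/2$, so $\psi=0$. The range of $Q$ is therefore finite dimensional. Q.E.D.

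To obtain the decomposition, extend the operators to complex functions and set

$$V=U(I-Q),\qquad U_\lambda=\frac1p\sum_{j=0}^{p-1}\lambda^{-j}U^jQ\quad(\lambda^p=1).$$

Then $UU_\lambda=\lambda U_\lambda$ and $\sum_\lambda U_\lambda=Q$. If $U\psi=\nu\psi$ with $|\nu|=1$ and $\psi\ne0$, the convergence of $\nu^{pn}\psi$ forces $\nu^p=1$, and then $U_\lambda\psi=\delta_{\lambda\nu}\psi$. So the nonzero $U_\lambda$ are mutually annihilating projections of finite rank onto the eigenspaces for the eigenvalues of modulus 1. Finally, $U_\lambda V=VU_\lambda=0$ and

$$U^n=\sum_\lambda\lambda^nU_\lambda+V^n\qquad(n\ge1),$$

where $V^{pk+j}=U^j(U^{pk}-Q)$ tends to zero geometrically in norm.
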